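# The Price of Stability in Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge terms are added to selection penalties in the hope of combining the parsimony of subset selection with the stability of ridge regression. We determine, up to logarithmic factors, how far any method can do this. Suppose that $d$ coefficients are nonzero, that the prediction risk is of the optimal order, and that the fitted values are $L$-Lipschitz in the response, with $2\le L\le d$. On the least favorable design the expected number of selected variables must then be of order $d^2/L$. An extension of the minimax concave penalty attains this order on every design. If the eigenvalues of the correlation matrix are at least $1/\kappa$ and $L$ is bounded, the order is $d\min(d,\kappa)$.

*Key words and phrases:* Correlated predictors, degrees of freedom, instability, minimax concave penalty, model size, oracle property.

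## 1. Introduction

Consider the linear model
$$y=X\beta^o+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\sigma$ is known and $X$ has $p\ge3$ columns with $\|x_j\|^2=n$. Let $\mathcal O$ be the support of $\beta^o$, let $d^o=|\mathcal O|$, and let $c_{\min}$ be the smallest eigenvalue of $X'X/n$.

Best subset selection has prediction risk $O(\sigma^2d^o\log p)$ on every design (Foster and George (1994)), but its fit jumps when the response is perturbed. Breiman (1996) contrasted this instability with the behavior of ridge regression. Fan and Li (2001) accordingly listed continuity, with sparsity and unbiasedness, as a requirement on a selection method. Their SCAD and the minimax concave penalty (MCP) of Zhang (2010) meet all three requirements in orthonormal designs.

For correlated predictors, Zou and Hastie (2005) added a ridge term to the LASSO, and Huang et al. (2016) added one to the MCP to obtain the Mnet. The Mnet theory treats two regimes. In one the criterion is strictly convex, so that the estimator is continuous. In the other, a sparse Riesz condition bounds the model size by $(K_*+1)d^o$, where $K_*$ grows with the ill-conditioning of the design. This leaves the motivating question open: can a method be accurate, parsimonious and stable however strongly the predictors are correlated?

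For an estimator $\hat\beta$, write $\hat\mu(y)=X\hat\beta(y)$ for the fit and $S=\#\{j:\hat\beta_j\ne0\}$ for the number of selections. For $d\ge1$, define
$$R_d=\sup_{d^o\le d}\sigma^{-2}\mathrm E\|\hat\mu-X\beta^o\|^2,\qquad S_d=\sup_{d^o\le d}\mathrm ES,\qquad V_d=\sup_{d^o\le d}\mathrm E\|\nabla\hat\mu\|_F^2 .$$
The last quantity, defined for locally Lipschitz fits, is the mean square sensitivity to small independent perturbations of the responses. We call $\hat\beta$ *$L$-stable* if
$$\|\hat\mu(y)-\hat\mu(\tilde y)\|\le L\|y-\tilde y\|\quad\text{for all }y,\tilde y .$$
Randomized estimators are allowed, with the Lipschitz conditions imposed for each value of the random seed. Least squares with any convex penalty is 1-stable. This includes the LASSO, the elastic net, and the Mnet with $\gamma\lambda_2\ge1$.

We show that the answer is no, and we find the cost. Up to logarithmic factors, the best trade-offs available to accurate estimators on the least favorable design are
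$$L\,S_d\approx d^2\qquad\text{and}\qquad V_d\,S_d\approx d^3 .$$
A method as stable as ridge regression must therefore square the model size. A method that keeps $O(d)$ variables must amplify some perturbations by a factor of about $d$.

Xu, Caramanis and Mannor (2012) proved that an algorithm that discards duplicated features cannot be uniformly stable. Kainen, Kůrková and Vogt (1999) showed that best approximation with a fixed number of terms cannot in general be continuous. These results do not determine how many additional variables restore stability. The lower bounds of Zhang, Wainwright and Jordan (2017) and Bellec (2018) concern the risk of particular classes of penalized estimators. Foster, Karloff and Thaler (2015) and Lin, Mirrokni and Woodruff (2026) showed, under complexity hypotheses, that efficient algorithms must enlarge the model. Our bounds are unconditional and place no restriction on the form or running time of the estimator.

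Section 2 gives the estimator, and Section 3 gives the lower bounds. The proofs are collected after the discussion in Section 4. Throughout, $c$ and $C$ are positive universal constants whose values may change, and $P_B$ is the projection onto the span of the columns indexed by $B$.

## 2. A design-adapted MCP

### 2.1. Definition

Fix $\lambda>0$ and $\gamma\in(1,2]$, and put $L=\gamma/(\gamma-1)\in[2,\infty)$. For a finitely supported distribution $\nu$ of a vector $b\in\mathbb R^p$, with mean $\beta_\nu$, let
$$M(\nu)=\frac1{2n}\|y-X\beta_\nu\|^2+\mathrm E_\nu\Big\{\frac{\|X(b-\beta_\nu)\|^2}{2\gamma n}+\frac{\gamma\lambda^2}{2}\|b\|_0\Big\}.$$
The *design-adapted MCP* estimator is a sparsest vector among the means of the minimizers of $M$, with ties broken measurably.

If $X'X=nI$, the criterion separates over coordinates. Given a mean $\beta_j$ and $\nu(b_j\neq0)=w$, the least variance of $b_j$ is $\beta_j^2(1/w-1)$. Minimizing over $w$ gives the penalty $\lambda|\beta_j|-\beta_j^2/(2\gamma)$ for $|\beta_j|\le\gamma\lambda$, and $\gamma\lambda^2/2$ otherwise. This is the MCP.

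The construction combines known ideas. The MCP is a quadratic envelope of the $\ell_0$ penalty (Dong, Chen and Linderoth (2015); Carlsson (2019)), and we take the envelope in the prediction norm. The result has the form of the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012).

**Proposition 1.** *The criterion $M$ attains its minimum, and all minimizers give the same fit. The fit satisfies*
$$\|\hat\mu(y)-\hat\mu(\tilde y)\|^2\le L\,\{\hat\mu(y)-\hat\mu(\tilde y)\}'(y-\tilde y).$$
*In particular, the estimator is $L$-stable.*

### 2.2. Selection properties

**Theorem 1.** *Let $\gamma\lambda=\sigma\{128(\log p)/n\}^{1/2}$. The following hold for every design.*

*(i) For all $d\ge1$,*
$$R_d\le Cd\log p,\qquad S_d\le Cd\Big(1+\frac{d\log p}{L}\Big),\qquad V_d\le CLd\log p .$$

*(ii) Suppose that $\|(I-P_B)X\beta^o\|^2\ge400\sigma^2|\mathcal O\setminus B|\log p$ whenever $|B|\le3d^o$. Then, with probability at least $1-6/p$, $\hat\beta$ has support $\mathcal O$ and equals the least squares estimator on $\mathcal O$.*

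The main point is the bound on $S_d$. It extends the link between model size and degrees of freedom known for the LASSO (Zou, Hastie and Tibshirani (2007)). The condition in (ii) is an identifiability margin of the kind used for best subset selection by Guo, Zhu and Fan (2020). Thus the extra variables are needed only when competing models are hard to distinguish.

## 3. The cost of stability

### 3.1. Arbitrary designs

**Theorem 2.** *Let $d\ge3$ and $K\ge1$, and put $\Delta=\log(d\log p)$ and $\Gamma=1+\log(K\Delta)$. Suppose that $d\ge C\Gamma$, $p\ge(d\log p)^{16}$ and $n\ge(d\log p)^9$. There is an $n\times p$ design with the following properties.*

*(i) Every $L$-stable estimator with $R_d\le Kd\log p$ satisfies*
$$S_d\ge\frac{c\,d^2\log p}{L\,\Delta\Gamma^2}.$$

*(ii) Every estimator with a locally Lipschitz fit and $R_d\le Kd\log p$ satisfies*
$$V_d\,S_d\ge\frac{c\,d^3\log^2p}{\Delta^2\Gamma^3}.$$

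*(iii) Suppose that a nonrandomized estimator has a continuous fit and that, for some finite $K_0$,*
$$\|y-\hat\mu(y)\|^2\le K\min_{\|b\|_0\le d}\|y-Xb\|^2+K_0\quad\text{for all }y.$$
*Then it selects at least $c\,d^2(\log p)/(\Delta\Gamma^2)$ variables for some $y$.*

For $2\le L\le d\log p$, Theorem 1 gives $LS_d\le Cd^2\log p$ and $V_dS_d\le Cd^3\log^2p$. Hence varying $\gamma$ traces both optimal trade-offs, up to powers of $\Delta$ and $\Gamma$.

The constant $K$ enters only through its logarithm, so tolerating a polynomially larger risk does not avoid the quadratic cost. Part (i) applies with $L=1$ to every convex penalty, including nonseparable penalties tailored to $X$.

Part (iii) shows that continuity alone can force a quadratic model size. By comparison, in an orthonormal design, soft thresholding at the $(2d+1)$th largest absolute coefficient meets its conditions with $K=2$ and at most $2d$ variables.

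The design is built around a subspace $U$ of dimension about $d$, every point of which is close to a $d$-sparse mean. An accurate estimator must spend about $d$ degrees of freedom following the response within $U$. However, the span of any $S$ columns contains only about $S/d$ directions that are not almost orthogonal to $U$. Each of these directions supplies at most $L$ degrees of freedom.

### 3.2. Designs with an eigenvalue bound

**Theorem 3.** *(i) For every design with $c_{\min}\ge1/\kappa$, there is a 2-stable randomized estimator such that, for all $d\geq 1$,*
$$R_d\le Cd\log p,\qquad S_d\le C\kappa d\log p .$$

*(ii) Fix $K\ge1$. For all sufficiently large $d$ and all $\kappa\ge(\log d)^C$, there is a design with $c_{\min}\ge1/\kappa$ and $\log p\le C\log^4d$ on which every $L$-stable estimator with $R_d\le Kd\log p$ satisfies*
$$S_d\ge(\log d)^{-C}\min\Big(\frac{d^2}{L},\frac{\kappa d}{L^2}\Big).$$

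For fixed $L\ge2$, Theorems 1 and 3 identify the optimal model size as $d\min(d,\kappa)$, up to logarithms. An inflation factor that grows with ill-conditioning, like $K_*$ in the Mnet theory, is therefore unavoidable for accurate stable methods. It can always be capped at order $d\log p$.

## 4. Discussion

These results describe statistical limits. The design-adapted MCP involves a search over subsets, and we do not claim that it can be computed in polynomial time. The unfavorable designs are obtained by a probabilistic construction with large constants, so the lower bounds do not predict behavior on a typical data set. The exact logarithmic factors remain open.

## Proofs

By rescaling, we take $\sigma=1$. We use Stein's (1981) identity: if $f$ is locally Lipschitz with $\mathrm E\|\nabla f(y)\|_F<\infty$, then $\mathrm E\,\varepsilon'f(y)=\mathrm E\operatorname{tr}\nabla f(y)$.

**Proof of Proposition 1.** Let $t=n\gamma^2\lambda^2/2$ and $Q_z(b)=\frac12\|z-Xb\|^2+t\|b\|_0$. Denote the set of minimizers of $Q_z$ by $\mathcal B(z)$. The function
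$$\phi(z)=\tfrac12\|z\|^2-\min_bQ_z(b)=\max_B\{\tfrac12\|P_Bz\|^2-t|B|\}$$
is a maximum of finitely many smooth convex functions. Hence $\partial\phi(z)=\operatorname{conv}\{Xb:b\in\mathcal B(z)\}$.

Minimizing the strongly convex function $\|z\|^2/(2\gamma)+\phi(z)/L-y'z$ gives a pair $(z,f)$ with
$$y=z/\gamma+f/L,\qquad f\in\partial\phi(z).\tag{1}$$
If $(\tilde z,\tilde f)$ is such a pair for $\tilde y$, monotonicity of $\partial\phi$ gives $(f-\tilde f)'(y-\tilde y)\ge\|f-\tilde f\|^2/L$. In particular, (1) determines $(z,f)$.

Since $1/\gamma+1/L=1$, we have $(z-y)/\gamma=(y-f)/L$. Therefore
$$nM(\nu)=\frac{\|y-X\beta_\nu\|^2}{2L}+\frac{\mathrm E_\nu Q_y(b)}\gamma=\frac{\|f-X\beta_\nu\|^2}{2L}+\frac{\mathrm E_\nu Q_z(b)}\gamma+\text{const},$$
where the constant does not depend on $\nu$. By (1), some $\nu$ is supported on $\mathcal B(z)$ and has $X\beta_\nu=f$. These distributions are exactly the minimizers, so $\hat\mu(y)=f$. □

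**Proof of Theorem 1.** Here $t=64\log p$. Put $\mu=X\beta^o$ and
$$\xi=\max_B\{\|P_B\varepsilon\|^2-8|B|\log p\}\ge0.$$
Since $\mathrm E\exp(\chi^2_j/4)=2^{j/2}$ and
$$\sum_{B\ne\emptyset}(\sqrt2/p^2)^{|B|}\le e^{\sqrt2/p}-1\le3/p,\tag{2}$$
we have $\mathrm P(\xi>0)\le3/p$ and $\mathrm E\xi\le4\log\mathrm Ee^{\xi/4}\le2$.

(i) Let $(z,f)$ solve (1) and put $\bar v=f-\mu$, so that $z-\mu=\gamma\varepsilon-(\gamma-1)\bar v$. Take $b\in\mathcal B(z)$, and put $v=Xb-\mu$ and $B=\operatorname{supp}(b)\cup\mathcal O$. Since $\gamma\le2$,
$$\gamma\varepsilon'v\le\tfrac14\|v\|^2+4\|P_B\varepsilon\|^2\le\tfrac14\|v\|^2+\tfrac t2(\|b\|_0+d)+4\xi.\tag{3}$$
Combining this with $Q_z(b)\le Q_z(\beta^o)$ gives
$$\tfrac14\|v\|^2+(\gamma-1)\bar v'v+\tfrac t2\|b\|_0\le W,\qquad W=\tfrac32td+4\xi.\tag{4}$$

Under a minimizer $\nu$, the mean of $v$ is $\bar v$. Averaging (4) gives $\frac14\mathrm E_\nu\|v\|^2+\frac t2\mathrm E_\nu\|b\|_0\le W$. Hence $\|\bar v\|^2\le4W$, which proves the risk bound.

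Averaging (3) now gives $\varepsilon'\bar v\le2W$. Writing $J=\nabla\hat\mu$, we obtain from Stein's identity
$$\mathrm E\operatorname{tr}J\le Cd\log p.\tag{5}$$
Proposition 1 implies $\|Jw\|^2\le Lw'Jw$ for all $w$. Thus $\|J\|_F^2\le L\operatorname{tr}J$, and the bound on $V_d$ follows.

For the model size, note that the first two terms in (4) sum to at least $-\|\bar v\|^2\ge-4W$. So if $\xi=0$, every $b\in\mathcal B(z)$ has $\|b\|_0\le15d$. By Carathéodory's theorem, $f$ is a convex combination, with positive weights, of affinely independent points $Xb_0,\dots,Xb_k$, where $b_i\in\mathcal B(z)$. Hence $S\le15d(k+1)$ when $\xi=0$.

Let $w$ be a sufficiently small vector in the $k$-dimensional span of the differences $Xb_i-Xb_0$. Then $f+w\in\partial\phi(z)$, so (1) gives $\hat\mu(y+w/L)=f+w$. Thus, wherever $J$ exists, it acts as multiplication by $L$ on this span. Since $w'Jw\ge0$ in all directions, $\operatorname{tr}J\ge kL$. It follows that
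$$\mathrm ES\le15d\,(1+\mathrm E\operatorname{tr}J/L)+p\,\mathrm P(\xi>0),$$
and (5) completes the proof of (i).

(ii) Let $z=P_{\mathcal O}y+\gamma(I-P_{\mathcal O})y$. Then $\tilde\varepsilon=z-\mu$ is centered Gaussian with covariance at most $4I$. For $B\ne\mathcal O$, the projections $\Pi_1=P_{B\cup\mathcal O}-P_B$ and $\Pi_2=P_{B\cup\mathcal O}-P_{\mathcal O}$ have rank at most $|B\triangle\mathcal O|$. By Chernoff's bound and (2), with probability at least $1-6/p$,
$$\|\Pi_i\tilde\varepsilon\|^2\le\tfrac t2|B\triangle\mathcal O|\quad\text{for }i=1,2\text{ and all }B.$$
On this event, the value of $\frac12\|(I-P_B)z\|^2+t|B|$ exceeds its value at $\mathcal O$ by
$$\tfrac12\|\Pi_1z\|^2-\tfrac12\|\Pi_2z\|^2+t(|B|-d^o)\ge\tfrac14\|(I-P_B)\mu\|^2+\tfrac t2|B\setminus\mathcal O|-\tfrac{3t}2|\mathcal O\setminus B|.$$
This is positive if $|B\setminus\mathcal O|>3|\mathcal O\setminus B|$. Otherwise $|B|\le3d^o$ and $\mathcal O\not\subseteq B$, so it is positive by assumption.

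Therefore $\mathcal B(z)$ consists of a single vector, with support $\mathcal O$ and fit $P_{\mathcal O}z=P_{\mathcal O}y$. The pair $(z,P_{\mathcal O}y)$ solves (1), so this vector is $\hat\beta$. □

Theorem 2 rests on four lemmas. The first shows that accuracy requires degrees of freedom.

**Lemma 1.** *Let $P$ be the projection onto an $r$-dimensional subspace $U$. Let $R\ge r$ and $\omega=r/(64R)$. Suppose that every $u\in U$ is within distance $\omega^2\|u\|$ of some $Xb$ with $\|b\|_0\le d$. If an estimator has a locally Lipschitz fit, $V_d<\infty$ and $R_d\le R$, then for some $\beta^o$ with $d^o\le d$,*
$$\mathrm E\operatorname{tr}(P\nabla\hat\mu)\ge r/2.$$

**Proof.** Draw $u\sim N(0,\omega^{-2}P)$. Let $\mu$ be a nearest $d$-sparse mean to $u$, and let $y=\mu+\varepsilon$. Then $\mathrm E\|\mu-u\|^2\le\omega^2r$. The Gaussian maximum entropy bound, applied on $U$ and $U^\perp$, shows that the mutual information satisfies
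$$I(u;y)\le\tfrac r2\log\{1+(\omega^{-1}+\omega)^2\}+\tfrac12\omega^2r .$$

By the Gaussian rate-distortion bound (Cover and Thomas (2006), Chapter 10), any function $\hat u$ of $y$ satisfies
$$\mathrm E\|\hat u-u\|^2\ge\omega^{-2}r\,e^{-2I(u;y)/r}\ge\frac{re^{-\omega^2}}{1+3\omega^2+\omega^4}\ge re^{-4\omega^2}.$$
Take $\hat u=\mathrm E(P\mu\mid y)$. The triangle inequality gives $\mathrm E\|\hat u-P\mu\|^2\ge r(1-2\omega)^2$. Since $\hat u-P\mu=P\varepsilon-\mathrm E(P\varepsilon\mid y)$, we get $\mathrm E\|\mathrm E(P\varepsilon\mid y)\|^2\le4\omega r$.

By Stein's identity and the Cauchy–Schwarz inequality,
$$\mathrm E\operatorname{tr}(P\nabla\hat\mu)=r+\mathrm E\{\mathrm E(P\varepsilon\mid y)'P(\hat\mu-y)\}\ge r-2\sqrt{\omega r}\,(\sqrt R+\sqrt r)\ge r/2.$$
The left side is an average over $d$-sparse means, so one of them satisfies the bound. □

We next construct a matrix with many sparse null vectors, although few independent ones fit within any small set of columns. Such vectors are signed versions of the even covers studied by Feige, Kim and Ofek (2006). We count them by planting one, a standard device for random constraint problems (Achlioptas and Coja-Oghlan (2008)).

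Suppose that a set $E$ of columns of a 0–1 matrix is partitioned into classes. For a row $v$, let $\deg(v)$ be the number of columns in $E$ having a one in that row. Let $\operatorname{cl}(v)$ be the number of classes these columns represent.

**Lemma 2.** *There is a universal integer $C_1$ with the following property. Let $h\ge4$, $s\ge1$, $m\ge3s$ and $q\ge\max(m,C_1s)$ be integers, and put*
$$\Lambda=\log\frac q{3s},\qquad\delta=\frac1\Lambda\log\frac m{3s}.$$
*There is a 0–1 matrix $A$ with $hq$ rows, $p_0\le q^{h/2}$ columns and $h$ ones in each column such that:*

*(i) for every nonempty $E$ with $|E|\le m$ and every partition of $E$ into classes of size at most $s$,*
$$\sum_{v:\deg(v)\ge1}\Big[1-\frac{\deg(v)}2+\delta\{\operatorname{cl}(v)-1\}\Big]>\frac{|E|}\Lambda;\tag{6}$$

*(ii) $\ker A$ contains $2^{hs}$ distinct vectors in $\{0,\pm1\}^{p_0}$, each with at most $4C_1s$ nonzero entries.*

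**Proof.** Take $C_1\ge9$, so that $\Lambda\ge1$. Divide the rows into $h$ blocks of size $q$. A random column has a single one in each block, with the positions chosen uniformly and independently. Put
$$\ell=C_1s,\qquad a=\big\lfloor s(e^\Lambda/100)^{h/2}/(2\ell)\big\rfloor.$$
Draw $2\ell$ lists, each of $a+1$ independent columns. Let $A$ consist of all the columns except the first of each list. Then $p_0=2\ell a\le s(e^\Lambda/100)^{h/2}\le q^{h/2}$.

Consider a set $E$ of size $i$. Since $\sum_v\deg(v)=hi$, failure of (6) means that
$$\sum_v\{\deg(v)-\operatorname{cl}(v)\}+(1-\delta)\sum_v\{\operatorname{cl}(v)-1\}\ge(h/2-1/\Lambda)\,i,\tag{7}$$
where the sums are over rows with $\deg(v)\ge1$. Merging classes preserves (7).

If $i\ge s$, merge classes until all their sizes lie in $[s,3s]$. There are at most $2^i(3p_0/s)^i$ partitioned sets of this kind. For a fixed one, reveal its $hi$ ones in order. Each is of one of three types:

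- It falls in a row not yet used.
- It falls in a row already used by its own class. This has conditional probability at most $3s/q=e^{-\Lambda}$.
- It falls in a row used only by other classes. This has conditional probability at most $m/q=e^{-(1-\delta)\Lambda}$.

The two sums in (7) count the second and third types. Summing over the $3^{hi}$ sequences of types, the probability of a failure at size $i$ is at most
$$(6p_0/s)^i\,3^{hi}\,e^{-(\Lambda h/2-1)i}\le(6e\cdot0.3^h)^i\le7^{-i}.$$

If $i<s$, merge all the classes. There are at most $(3p_0/i)^i$ sets. The second type now has probability at most $(i/s)e^{-\Lambda}$, and by (7) it occurs at least $i$ times. The same bound follows. Hence (i) fails with probability at most $1/6$.

Call a choice of one column from each list a *solution* if the first $\ell$ chosen columns have the same sum as the last $\ell$. Let $N$ be the number of solutions. For a fixed choice, the two sums are independent and identically distributed, and they take at most $\binom{q+\ell-1}{\ell}^h\le(2eq/\ell)^{h\ell}$ values. They agree with probability at least the reciprocal of this number. Therefore, if $C_1$ is large enough, then for all $h\ge4$,
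$$\mathrm EN\ge(a+1)^{2\ell}\Big(\frac\ell{2eq}\Big)^{h\ell}\ge\Big\{\frac1{4C_1^2}\Big(\frac{C_1}{600e}\Big)^h\Big\}^\ell\ge2^{(h+3)\ell}.$$

Let $\Omega$ be the event that the first columns of the lists form a solution. By symmetry among the choices,
$$\mathrm P(N\le\mathrm EN/2\mid\Omega)=\frac{\mathrm E[N\,1\{N\le\mathrm EN/2\}]}{\mathrm EN}\le\frac12.$$
Since $A$ is independent of $\Omega$, some realization satisfies both (i) and $N>\mathrm EN/2$.

In this realization, at least $N/4^\ell\ge2^{hs}$ solutions use exactly the same subset of the first columns. Encode each by coefficients $+1$ on its first $\ell$ choices and $-1$ on the others, and subtract one fixed such vector from all of them. The differences vanish on the first columns and give the vectors in (ii). □

Write $\ker A_E$ for the space of null vectors of $A$ supported in $E$.

**Lemma 3.** *If $\delta\le1/4$, then $\dim\ker A_E\le|E|/s$ whenever $|E|\le m$. In particular, every nonzero null vector has at least $s$ nonzero entries.*

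**Proof.** We use induction on $|E|$. We may suppose that $\ker A_E\ne\{0\}$ and that $E$ is the union of the supports of its elements. Then no row has degree one.

Join two columns if they share a row of degree two, and take the connected components as classes. Rows of degree two contribute zero to (6). A row of degree $k\ge3$ contributes at most $1-k/2+(k-1)/4\le0$. Thus (6) fails, so some component has more than $s$ columns.

In every vector of $\ker A_E$, joined columns have opposite coefficients. One linear constraint therefore makes the vector vanish on this whole component. Deleting the component lowers the dimension by at most one and lowers $|E|$ by more than $s$. □

**Lemma 4.** *Suppose that $\delta\le1/4$ and $s\ge C$. There are an integer $r\in[chs,hs]$ and an $r\times p_0$ matrix $G$ such that, for all $u\in\mathbb R^r$ and $\rho\in(0,1/2)$, some $b\in\ker A$ satisfies*
$$\|Gb-u\|\le\rho\|u\|,\qquad\|b\|_0\le Cs\log(1/\rho),\qquad\|b\|\le C\|u\|.$$
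*If $10p_0\le e^{r/2}$, the columns of $G$ can also be taken to have norm at most 2.*

**Proof.** Let $\mathcal C$ be the set of $2^{hs}$ vectors in Lemma 2(ii). Their norms are at most $C\sqrt s$. By Lemma 3, their mutual distances are at least $\sqrt s$. Let $r\le hs$, let $G$ have independent $N(0,1/r)$ entries, and put $\alpha=s\sqrt{h/r}\ge\sqrt s$.

We use two standard facts for a standard normal vector $g$ (Vershynin (2018)). Sudakov's inequality gives $\mathrm E\max_{b\in\mathcal C}g'b\ge c\sqrt{s\log|\mathcal C|}$. Also, a 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. It follows that
$$\mathrm P\Big(\max_{b\in\mathcal C}\|Gb\|>C\alpha\Big)\le\frac1{10},\qquad \mathrm P\Big(\max_{b\in\mathcal C}u'Gb<2c\alpha\Big)\le e^{-chs}$$
for each unit vector $u$.

Apply the second bound on a $(c/C)$-net of the sphere, which has at most $(1+2C/c)^r$ points. If $r=\lfloor c_0hs\rfloor$ for a small universal $c_0$, the total failure probability is at most $1/10$. The column norm bound fails with probability at most $p_0e^{-r/2}$. So we can fix $G$ such that every unit vector $u$ admits $b\in\mathcal C$ with $u'Gb\ge c\alpha$. For this $b$, and a universal $c_1\in(0,1)$,
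$$u'Gb\ge c_1\|Gb\|,\qquad\|Gb\|\ge c_1\|b\|>0.$$

Now approximate an arbitrary $u$ greedily. At each step, choose $b$ for the direction of the current residual, and subtract the projection of the residual onto $Gb$. The norm of the residual is multiplied by at most $(1-c_1^2)^{1/2}$. The coefficient vector added has norm at most $1/c_1$ times that of the residual before the step. After $C\log(1/\rho)$ steps, the sum of these vectors has the three stated properties. □

**Proof of Theorem 2.** Apply Lemmas 2–4 with
$$h=\Big\lfloor\frac{\log p}{4\Delta}\Big\rfloor,\qquad s=\Big\lfloor\frac d{C_2\Gamma}\Big\rfloor,\qquad m=hs^2,\qquad q=m^4,$$
where $C_2$ is a large universal constant. The assumptions make $h\ge4$ and $s$ large, and we have $\delta\le1/4$. Since $m\le e^{2\Delta}$, we also have $p_0\le m^{2h}\le p$ and $r+hq\le n$.

For a large $T$ to be chosen, let
$$Z=\begin{pmatrix}G\\TA\end{pmatrix}.$$
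Obtain $X$ by appending zero rows, repeating columns and standardizing. These operations do not change which vectors are combinations of a given number of columns. Let $U$ be the space of the first $r$ coordinates, with projection $P$.

Put $R=Kd\log p$ and $\omega=r/(64R)$. Then $1/\omega\le CC_2K\Delta\Gamma$. With $\rho=\omega^2$, the vector $b$ of Lemma 4 has at most $Cs(\Gamma+\log C_2)\le d$ nonzero entries, provided $C_2$ is large. Since $Ab=0$, the approximation hypothesis of Lemma 1 holds.

For a set $E$ of columns of $Z$, let $U_E=G(\ker A_E)\subseteq U$. Then
$$\dim U_E\le|E|/s.\tag{8}$$
This follows from Lemma 3 if $|E|\le m$, and from $r\le m/s$ otherwise.

Let $\vartheta$ be the smallest nonzero singular value among all column submatrices of $A$. If $b$ is supported in $E$, its distance from $\ker A_E$ is at most $\|Ab\|/\vartheta$. Hence every $w$ in the span of $Z_E$ satisfies
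$$\operatorname{dist}(Pw,U_E)\le\epsilon_T\|w\|,\qquad\epsilon_T=\|G\|_{\rm op}/(\vartheta T).\tag{9}$$
There are finitely many spaces $U_E$, so some unit vector $u_0\in U$ has distance at least some $\epsilon_0>0$ from all those that differ from $U$. Choose $T$ so that $\epsilon_T<\min\{1/(rs),\epsilon_0/4\}$.

(i), (ii) We may assume that $V_d<\infty$. Let $J=\nabla\hat\mu$. On the set of responses for which the selected columns are $E$, the function $(I-P_E)\hat\mu$ vanishes. The derivative of a locally Lipschitz function is zero almost everywhere on its zero set. So, almost everywhere on that set, the range of $J$ lies in the span of $Z_E$.

Let $\Pi$ be the projection onto $U_E$. By (9),
$$\operatorname{tr}\{(P-\Pi)J\}\le r\epsilon_T\|J\|_{\rm op}\le\|J\|_{\rm op}/s.$$
By (8), $\Pi$ has rank at most $S/s$. Since $J=0$ almost everywhere on $\{S=0\}$, it follows that
$$\operatorname{tr}(PJ)\le2\min\big\{(S/s)\|J\|_{\rm op},\ (S/s)^{1/2}\|J\|_F\big\}$$
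almost everywhere. Lemma 1 now gives $LS_d\ge rs/4$. With the Cauchy–Schwarz inequality, it also gives $V_dS_d\ge r^2s/16$. Substituting $r\ge chs$ proves (i) and (ii).

(iii) Since $\omega\le1/(64K)$, for large $\tau$ we have $\|\hat\mu(u)-u\|\le\tau/4$ on the ball $\{u\in U:\|u\|\le\tau\}$. The continuous map
$$u\mapsto\tau u_0/2+u-P\hat\mu(u)$$
takes this ball into itself. By Brouwer's theorem, some $u$ in the ball has $P\hat\mu(u)=\tau u_0/2$.

Let $E$ be the set selected at this $u$. Since $\|\hat\mu(u)\|\le2\tau$, (9) gives $\operatorname{dist}(u_0,U_E)\le4\epsilon_T<\epsilon_0$. Thus $U_E=U$, and (8) yields $|E|\ge rs$. □

For Theorem 3 the factor $T$ must be controlled, which calls for a quantitative form of Lemma 3. The argument combines the $\ell_1$ analysis of expander matrices (Berinde et al. (2008)) with random partitions of directions, as in Lee, Oveis Gharan and Trevisan (2014).

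**Lemma 5.** *In Lemma 2, let $h=4$ and $\Lambda\ge C\log^4m$. Let $F_j$, $j\in E$, be nonzero vectors, where $|E|\le m$. Suppose that for each $i\in E$, at most $s$ indices $j$ satisfy $\operatorname{dist}(F_j,\mathbb RF_i)\le\|F_j\|/2$. Then*
$$\sum_{j\in E}\|F_j\|\le\Lambda\sum_v\Big\|\sum_{j\in E}A_{vj}F_j\Big\|.$$

**Proof.** Put $w_j=F_j/\|F_j\|$, and give $E$ the pseudometric $\min_\pm\|w_i\pm w_j\|$. Any pseudometric space with at most $m$ points has a random partition into classes of diameter at most $1/2$ that separates two points at distance $x$ with probability at most $\chi x$, where $\chi=C\log m$ (Bartal (1996)). By the hypothesis, each class has at most $s$ members.

Apply (6) to $\{j:\|F_j\|>x\}$ with the induced partition, integrate over $x>0$, and average over the partition. The right side becomes $\Lambda^{-1}\sum_j\|F_j\|$.

For a row $v$, number its columns in $E$ so that the norms $a_i=\|F_i\|$ decrease, and put $\theta_i=\|w_i+w_1\|$. The contribution of this row to the left side is at most
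$$\tfrac12\Big(a_1-\sum_{i\ge2}a_i\Big)+\delta\chi\sum_{i\ge2}a_i\theta_i .$$
Let $\rho_v=\|\sum_jA_{vj}F_j\|$. Taking the inner product with $w_1$ gives
$$\rho_v\ge a_1-\sum_{i\ge2}a_i+\tfrac12\sum_{i\ge2}a_i\theta_i^2.$$
Since $\delta\chi\theta-\theta^2/4\le\delta^2\chi^2$, the contribution is at most $\rho_v/2+\delta^2\chi^2\sum_ia_i$.

Each column meets four rows, so
$$(\Lambda^{-1}-4\delta^2\chi^2)\sum_j\|F_j\|\le\tfrac12\sum_v\rho_v.$$
Finally, $\delta\le(\log m)/\Lambda$, so $4\delta^2\chi^2\le1/(2\Lambda)$. □

**Proof of Theorem 3.** (i) In this part, rescale the columns to unit length. Let $f$ be the fit of Theorem 1 with $L=2$. We apply to $f$ a LASSO with random penalty levels, a device used for a different purpose by Meinshausen and Bühlmann (2010). Put $\alpha=\{(\log p)/\kappa\}^{1/2}$ and
$$\lambda_j=\alpha\max(1,\,2-e_j/\log p),$$
where the $e_j$ are independent standard exponential variables. Let $\hat\beta$ minimize $\frac12\|f-Xb\|^2+\sum_j\lambda_j|b_j|$. Its fit is 1-Lipschitz in $f$, so $\hat\beta$ is 2-stable.

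Let $v=X(\hat\beta-\beta^o)$ and $W=\|f-X\beta^o\|+2\alpha\sqrt{\kappa d}$. Then $\mathrm EW^2\le Cd\log p$. The KKT conditions and the bound $\|\hat\beta_{\mathcal O}-\beta^o_{\mathcal O}\|_1\le\sqrt{\kappa d}\,\|v\|$ give
$$\|v\|^2+\alpha\|\hat\beta_{\mathcal O^c}\|_1\le W\|v\|.$$
Thus $\|v\|\le W$, which is the risk bound, and $\|\hat\beta_{\mathcal O^c}\|_1\le W^2/(4\alpha)$.

Fix $j$ and condition on everything except $\lambda_j$. Let $\psi(x)$ be the minimum of the criterion subject to $b_j=x$, with the term $\lambda_j|b_j|$ omitted. The function $\psi$ is strictly convex. The function $\psi(x)-x^2/2$ is an infimum of affine functions and hence concave. So $\psi$ has a 1-Lipschitz derivative. With $\theta=|\psi'(0)|$, it follows that $\hat\beta_j\ne0$ exactly when $\lambda_j<\theta$, and that $|\hat\beta_j|\ge(\theta-\lambda_j)_+$.

The distribution function of $\lambda_j$ equals $p^{x/\alpha-2}$ on $[\alpha,2\alpha]$. Integrating it gives
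$$\mathrm P(\lambda_j<\theta)\le\frac1p+\frac{\log p}\alpha\,\mathrm E(\theta-\lambda_j)_+ .$$
Summing over $j\notin\mathcal O$, we obtain
$$\mathrm ES\le d+1+\frac{\log p}{4\alpha^2}\mathrm EW^2\le C\kappa d\log p.$$

(ii) Apply Lemmas 2–4 with
$$h=4,\qquad s=\lfloor d/\log d\rfloor,\qquad m=4s^2,\qquad q=\lceil\exp(C_3\log^4d)\rceil,$$
where $C_3$ is large enough for Lemma 5. Take $p=p_0\le q^2$. For large $d$, we have $\delta\le1/4$, and the columns $g_j$ of $G$ have norm at most 2.

Put $R=Kd\log p$ and $\omega=r/(64R)$, so that $\omega\ge c/(K\log^5d)$. Let
$$Z=\begin{pmatrix}G\\TA\\\eta I_p\end{pmatrix},\qquad\eta=c_2\omega^2,\qquad4T^2=\kappa\eta^2-5,$$
where $c_2$ is a small universal constant. The lower bound on $\kappa$ ensures that $T^2\ge\kappa\eta^2/8$. The squared column norms are at most $\kappa\eta^2$, and $Z'Z\succeq\eta^2I$. So the standardized design has $c_{\min}\ge1/\kappa$.

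Let $U$ and $P$ be as in the proof of Theorem 2. For $u\in U$, Lemma 4 with $\rho=\omega^2/2$ gives a vector $b$ with $\|Zb-u\|\le\omega^2\|u\|$ and, for large $d$, $\|b\|_0\le Cs\log(2/\omega^2)\le d$. Thus Lemma 1 applies.

Consider a response at which $J=\nabla\hat\mu$ exists and has range in the span of the selected columns $E$. Suppose first that $|E|\le m$. Write the first $r$ columns of $J$ as $ZF$, where $F$ is $p\times r$ and its rows $F_j$ vanish outside $E$. Since $\|ZF\|_{\rm op}\le L$,
$$\|GF\|_{\rm op}\le L,\qquad\|AF\|_F\le L\sqrt r/T,\qquad\|F_j\|\le L/\eta .$$

We construct a projection $\Pi$ on $\mathbb R^r$, starting from the identity. Call $j$ *heavy* if $\|\Pi F_j\|>L/(\Lambda s)$. As long as the heavy vectors $\Pi F_j$ violate the hypothesis of Lemma 5 at some index $i$, remove the direction $\Pi F_i$ from the range of $\Pi$.

Each step at least halves the norms of more than $s$ heavy vectors. A vector can be halved at most $1+\log_2(\Lambda s/\eta)\le C\log d$ times while heavy. So the procedure stops with
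$$\operatorname{rank}(I-\Pi)\le C(S/s)\log d.$$

Now apply Lemma 5 to the heavy vectors. At most $4S$ rows of $AF$ are nonzero, and the norms of the vectors that are not heavy sum to at most $LS/(\Lambda s)$. Hence
$$\sum_j\|\Pi F_j\|\le2\Lambda\sqrt S\,\|AF\|_F+5LS/s.$$
Therefore
$$\operatorname{tr}(PJ)=\operatorname{tr}\{GF(I-\Pi)\}+\sum_jg_j'\Pi F_j\le\frac{CLS\log d}s+\frac{4\Lambda L\sqrt{rS}}T .$$
This also holds when $|E|>m$, because then $\operatorname{tr}(PJ)\le Lr\le LS/s$.

Lemma 1 and Jensen's inequality give
$$S_d\ge c\min\Big(\frac{rs}{L\log d},\ \frac{rT^2}{\Lambda^2L^2}\Big).$$
Here $r$ and $s$ are of order $d/\log d$, $\Lambda\le C\log^4d$, and $T^2\ge\kappa(\log d)^{-C}$ for large $d$. This proves (ii). □
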